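# Distributed Detection in Multi-Hop Networks: Colluding Byzantines and a Square-Root Cut Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies binary distributed detection over multi-hop networks whose Byzantine nodes collude and know the true hypothesis. Local decisions are conditionally independent symmetric bits, messages are unauthenticated, and communication and computation are unrestricted. For every network of bounded degree, we determine the least expected cost of blinding the fusion center (FC), within a factor that is independent of the network size and polylogarithmic in the inverse quality of the weakest sensor. The answer is a minimum over partitions of the nodes. Each part pays the cost of cutting it off from the FC, times the Euclidean norm of its sensor qualities capped at one. For regular trees with identical sensors at the leaves, we obtain the blinding cost up to an absolute constant at every depth. For planar grids with sensor quality $\delta$ and an evenly spread fraction $\gamma$ of gateways, the blinding fraction is of order $\min\{\gamma,\ \delta/\sqrt{\log\log(1/\gamma)}\}$. The iterated logarithm disappears in three or more dimensions.

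## I. Introduction

In distributed detection, many sensors observe a phenomenon and an FC combines their reports into one decision. In a large deployment, only a few gateways can reach the FC directly, and the remaining reports travel over several hops.

Relaying exposes the system to a strong form of data falsification. A captured node, called a *Byzantine*, can alter everything it forwards, and a group of Byzantines that surrounds a region can speak for all of it. The basic measure of resilience is the cost of *blinding* the FC, that is, of making everything it receives independent of the hypothesis. We ask how this cost depends on the topology and on the quality of the sensors.

### A. Related Work

Marano, Matta and Tong [1] treated the parallel topology. Their Byzantines know the hypothesis and need a fraction $\delta/(1+\delta)$ of the nodes, where $\delta$ is the total variation distance between the two laws of a report. Kailkhura et al. [2], [3] treated trees with bit-flipping Byzantines. In [3], the FC knows the origin of each bit, and the reports from level $k$ can be made useless exactly when the Byzantine fractions satisfy $\alpha_1+\dots+\alpha_k\ge 1/2$. That paper leaves arbitrary topologies and collusion open. We address both, with informed Byzantines as in [1].

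For general graphs with authenticated messages, Mallick and Chebolu [4] found the exact error exponent when the graph and the number of faults are fixed and the number of samples per node grows. In that regime, one informative node that cannot be cut off is enough for reliable detection. Here each node holds a single bit, and the attacker can blind the FC while leaving most nodes connected to it.

Our attacks iterate Huber's least favorable pair [5]. The square-root effect for one level of corrupted batches is known from Qiao and Valiant [6]. The comparison of a boundary with the square root of a volume is the Imry–Ma argument [7]. For the planar random field Ising model, Chatterjee [8] used a multi-scale argument to bound the influence of the boundary by $O(1/\sqrt{\log\log n})$; see also [9]. In our problem the iterated logarithm is the exact order. We also use path-labeled flooding [10], the random partitions of [11], a discrete form of Gustin's boxing inequality [12], and standard chaining.

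### B. Main Contributions

All results are for the model of Section II: independent symmetric one-bit decisions, informed colluding Byzantines, no authentication, and unrestricted protocols.

- For every bounded-degree topology, with arbitrary capture costs and sensor qualities, a partition formula gives the blinding cost within a factor $O(\log^{7/2}(2/\delta))$, where $\delta$ is the smallest nonzero quality (Theorem 1).
- For regular trees with identical sensors at the leaves, we find a second blinding condition besides $\sum_k\alpha_k\ge1/2$. Up to constants, and outside an arbitrarily small margin around $1/2$, there is no other (Theorem 2).
- For the same trees, we determine the blinding cost of every allocation of defensive resources to levels, up to an absolute constant (Theorem 3).
- For grids with identical sensors and evenly spread gateways, we determine the order of the blinding fraction in every dimension. Dimension two is critical (Theorem 4).

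Section II describes the model. Section III constructs the attacks and states the general result. Section IV designs a detector for trees, and Section V studies the protection of relays. Section VI treats mesh networks, and Section VII concludes.

## II. System Model

The network is a finite connected undirected graph on $\mathcal N\cup\{o\}$, where $o$ is the FC and $|\mathcal N|=N$. Each node of $\mathcal N$ has at most $\Delta$ links. The degree of the FC is unrestricted.

Logarithms are natural unless a base is shown. The letter $C$ denotes a positive constant that depends only on its subscripts, and $\asymp$ denotes equality up to such constants.

### A. Operation of the Nodes

Node $v$ holds a local decision $X_v\in\{-1,1\}$. Given the hypothesis, these bits are independent, and $X_v$ has mean $\delta_v$ under $H_1$ and $-\delta_v$ under $H_0$. The *quality* $\delta_v\in[0,1)$ is thus the detection probability minus the false alarm probability. Nodes with $\delta_v>0$ are *sensors*, and the others are pure relays. Let $\delta$ be the smallest quality of a sensor, and put
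$$m(S)=\sum_{v\in S}\delta_v^2 .$$

A *protocol* is any finite synchronous exchange of messages over the links, followed by a decision at the FC. Nodes know the graph and may use independent private coins. They have no shared keys or signatures. We write $P_e$ for the larger of the two error probabilities.

### B. Byzantine Attack Model

Capturing node $v$ costs $c_v>0$, and the FC cannot be captured. The attacker captures a set $A$, pays $c(A)=\sum_{v\in A}c_v$, and controls all messages sent by $A$. Its choices may depend on the hypothesis and on all the bits.

The set $Z(A)$ *covered* by $A$ consists of the nodes all of whose paths to the FC meet $A$. In particular, $A\subseteq Z(A)$. The cut cost of a set $S$ is
$$\kappa(S)=\min\{c(A):S\subseteq Z(A)\}.$$
This function is monotone and subadditive.

Every link leaving $Z(A)$ starts in $A$. The attacker can therefore choose any bits for $Z(A)$, simulate the protocol there, and send the simulated messages across these links. The FC then sees an honest execution on the altered bits. To replace only the bits of $S\subseteq Z(A)$, the attacker need not know the true bits: giving $Z(A)\setminus S$ fresh bits from the true hypothesis produces the same joint law.

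We call such an attack *oblivious* if $A$ is independent of the hypothesis and the bits, and the substituted bits depend only on the hypothesis and the attacker's coins. Knowledge of the hypothesis is natural under collusion, since a majority vote among $b$ captured sensors errs with probability at most $e^{-b\delta^2/2}$.

**Definition 1.** An attack *blinds* the FC if the FC's view has the same law under both hypotheses. The *blinding cost* $b^*$ is the infimum of the numbers $b$ such that every protocol is blinded by some attack of expected cost at most $b$ under each hypothesis.

### C. Hypothesis Testing at the Fusion Center

We use McDiarmid's inequality [13]. If changing the $i$th of several independent variables changes $f$ by at most $d_i$, then each tail of $f-Ef$ at $u$ has probability at most $\exp(-2u^2/\sum_i d_i^2)$.

Define
$$W=\min E\,\kappa(\{v:X_v\ne Y_v\}),$$
where the minimum is over couplings of the bit vector $X$ under $H_1$ with the bit vector $Y$ under $H_0$.

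**Proposition 1.** *We have $W/4\le b^*\le W$. Some protocol achieves*
$$P_e\le\exp\Big(-\frac{W^2}{8\sum_v c_v^2}\Big)$$
*against every attack whose cost never exceeds $W/8$. Against any protocol, some attack whose cost never exceeds $10W$ forces $P_e\ge0.45$.*

*Proof.* Under $H_1$, the attacker can turn $X$ into $Y$ using an optimal coupling, and under $H_0$ it can do nothing. Thus $b^*\le W$. By Markov's inequality, this attack costs more than $10W$ with probability at most $0.1$. Abandoning it in that event proves the last claim.

For the defense, send every bit along every simple path to the FC, with a separate time slot for each hop of each path. Call $A'$ *consistent* if, for each node, the copies of its bit received on paths avoiding $A'$ agree. The true Byzantine set $A$ is consistent. The FC selects a cheapest consistent set $A'$ and lets $y_v$ be the common value of these copies, or $1$ if there are none. Then
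$$y_v=X_v\ \text{ for } v\notin Z(A\cup A'),\qquad c(A\cup A')\le2c(A).\tag{1}$$

The function $\kappa(\{v:x_v\neq x'_v\})$ is a metric on bit vectors. By Kantorovich–Rubinstein duality, there is a function $f$ that is 1-Lipschitz in this metric and satisfies $E_1f(X)-E_0f(X)=W$. By (1), $|f(y)-f(X)|\le2c(A)$.

A blinding attack makes $E_1f(y)=E_0f(y)$, so $W\le4b^*$. For the error bound, compare $f(y)$ with the midpoint of $E_0f(X)$ and $E_1f(X)$. If $c(A)\le W/8$, an error requires $f(X)$ to deviate from its mean by at least $W/4$ toward the midpoint. McDiarmid's inequality with $d_v=c_v$ completes the proof. ∎

With unit costs, $b^*/N$ is the *blinding fraction*. If it stays bounded away from zero as $N$ grows, one eighth of that fraction can be tolerated with exponentially small error.

## III. Near-Optimal Byzantine Attacks

We first measure how much information the attacker removes by occasionally replacing a block of bits. Call strictly positive laws $P_0,P_1$ on $\{-1,1\}^n$ a *symmetric pair* if $P_0(x)=P_1(-x)$. Put
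$$L=\tfrac12\log\frac{P_1}{P_0},\qquad \mu=\sqrt{P_0P_1},\qquad \beta=\sum_x\mu(x),\qquad D=-\log\beta .$$
Both $L$ and the Bhattacharyya distance $D$ add over independent blocks. The pair constructed next is Huber's [5].

**Lemma 1.** *For a symmetric pair and $t\ge0$, let*
$$a=\sum_x\big(e^{-2t}P_1(x)-P_0(x)\big)_+,\qquad p=\frac a{1+a}.$$
*By replacing the block with probability $p$, independently of its contents, the attacker can produce a symmetric pair whose half log-likelihood ratio is $L$ clipped to $[-t,t]$. Its Bhattacharyya distance satisfies*
$$D'\le D-pt.\tag{2}$$
*For $t=0$, the two new laws coincide and $p\le\sqrt{1-\beta^2}\le\sqrt{2D}$.*

*Proof.* Let $Q_h=(1-p)\max\{P_h,e^{-2t}P_{1-h}\}$ for $h=0,1$. These are probability laws forming a symmetric pair with the stated likelihood ratio. Since $Q_h\ge(1-p)P_h$, we can write $Q_h=(1-p)P_h+pR_h$ for a law $R_h$. The attacker draws the replacement from $R_h$.

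Put $z=(|L|-t)_+$. Then $\sqrt{Q_0Q_1}=(1-p)\mu e^z$, and symmetry gives $a=e^{-t}\sum\mu\sinh z$. Since $e^z\ge1+\sinh z$,
$$\beta'\ge(1-p)(\beta+ae^t)=(1-p)\beta+pe^t\ge\beta+pt .$$
As $\beta'\le1$, we get $D-D'=\log(\beta'/\beta)\ge\beta'-\beta\ge pt$.

For $t=0$, the number $a$ is the total variation distance. It is at most $\sqrt{1-\beta^2}$ by Cauchy–Schwarz. ∎

The case $t=0$ suggests dividing the network into parts and blinding each separately. Define
$$\Phi=\min_{\mathcal P}\ \sum_{S\in\mathcal P}\kappa(S)\,\min\big\{1,\sqrt{m(S)}\big\},$$
where $\mathcal P$ ranges over the partitions of $\mathcal N$. Our main result is that no attack, however adaptive, does much better.

**Theorem 1 (square-root cut law).** *For every network in the model of Section II,*
$$\frac{\Phi}{C\,\Delta\,\log^{7/2}(2/\delta)}\ \le\ b^*\ \le\ \Phi .$$
*The upper bound is achieved by an oblivious attack.*

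*Proof.* Apply Lemma 1 with $t=0$ independently to each part $S$. Here $\beta^2=\prod_{v\in S}(1-\delta_v^2)\ge1-m(S)$. The cut for $S$ is therefore captured with probability at most $\min\{1,\sqrt{m(S)}\}$, which gives the upper bound. The lower bound is proved in Appendix A. ∎

For example, take unit costs and a common quality $\delta$. If $\kappa(S)\ge\max\{\sqrt{|S|},\,\delta|S|\}$ for all $S$, then $\Phi=\delta N$. A bounded-degree network with this property is as resilient as the parallel network, up to the polylogarithmic factor.

To obtain exact orders, we need an attack that acts on many scales at once. A *hierarchy* is a sequence of nested partitions of $N_K$ sensors of common quality $\delta$. Level $k\in\{1,\dots,K\}$ has $N_k$ blocks of size $n_k$, where $n_K=1$ and each $n_k/n_{k+1}$ is an integer at least 2.

Blinding through level $k$ alone replaces each of its blocks with a probability $p_k$ satisfying $p_k/\sqrt{n_k}\le\delta$. Using many levels improves this bound by an unbounded factor.

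**Lemma 2.** *There is an absolute constant $C_1$ with the following property. For every set $I$ of $J\ge1$ levels of a hierarchy, the two laws of the bits can be made equal by obliviously replacing each level-$k$ block with a probability $p_k$, where $p_k=0$ for $k\notin I$ and*
$$\sum_{k\in I}\frac{p_k}{\sqrt{n_k}}\le\frac{C_1\delta}{\sqrt{\log(1+J)}}.$$

*Proof.* See Appendix B. ∎

## IV. System Design for Tree Networks

We now take the designer's point of view and construct a detector that matches Lemma 2. Fix a hierarchy, a number $\varepsilon\in(0,1/2]$, and a permutation $j(\cdot)$ of the levels, called the *ranking*. Set
$$r_k=\sqrt{2\log\big(4j(k)^2/\varepsilon\big)},\qquad t_k=\delta n_k+r_k\sqrt{n_k}+2 .$$
Then
$$\sum_k2e^{-r_k^2/2}\le\varepsilon,\qquad t_k\le\delta n_k+C_\varepsilon\sqrt{n_k\log(1+j(k))}.\tag{3}$$

The *value* of a single sensor is its bit. The value of a level-$k$ block is the sum of the values of its level-$(k+1)$ blocks, clipped to $[-t_k,t_k]$. Let $F$ be the sum of the values at level 1.

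**Lemma 3.**

*(i) If $x$ and $y$ agree outside a family of blocks at levels $k_1,k_2,\dots$, then $|F(x)-F(y)|\le2\sum_it_{k_i}$.*

*(ii) $E_1F(X)=-E_0F(X)\ge(1-\varepsilon)\delta N_K$.*

*(iii) If $\theta>0$ and $|F(y)-F(X)|\le(1-\varepsilon-\theta)\delta N_K$ always holds, then deciding by the sign of $F(y)$ gives $P_e\le\exp(-\theta^2\delta^2N_K/2)$.*

*Proof.* The value of a level-$k$ block can change by at most $2t_k$, and clipping is 1-Lipschitz. This proves (i).

Let the bits have common mean $s\in[0,\delta]$. For every function $g$,
$$\frac{d}{ds}E_sg=\frac12\sum_iE_s\big[g|_{x_i=1}-g|_{x_i=-1}\big].\tag{4}$$
The sum $G$ formed at a level-$k$ block before clipping is odd and nondecreasing in the bits, and one bit changes it by at most 2. The same holds for $F$. By (4), $0\le E_sG\le\delta n_k$. McDiarmid's inequality then gives
$$P(|G|>t_k-2)\le2e^{-r_k^2/2}.$$

Fix a sensor $i$. By (3), with probability at least $1-\varepsilon$, every block above $i$ has $|G|\le t_k-2$. On this event, flipping bit $i$ causes no clipping above $i$ and changes $F$ by exactly 2. Hence $\frac d{ds}E_sF\ge(1-\varepsilon)N_K$. Integrating from $s=0$, where the mean of $F$ vanishes, proves (ii). Part (iii) follows from (ii) and McDiarmid's inequality. ∎

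Consider a regular tree of depth $K$ with $N_k$ nodes at level $k$. Assume that the leaves are sensors of quality $\delta$ and that all other nodes are pure relays with at least two children. The subtrees form a hierarchy with $n_k=N_K/N_k$.

For an attack configuration $\alpha=(\alpha_1,\dots,\alpha_K)$, put $w_k=\alpha_k/\sqrt{n_k}$. Sort these numbers as $w_{(1)}\ge\dots\ge w_{(K)}$, and define
$$\Lambda(\alpha)=\sum_{j=1}^Kw_{(j)}\sqrt{\log(1+j)} .$$

**Theorem 2.** *Consider a regular tree with identical sensors at the leaves only, as above.*

*(a) If $\sum_k\alpha_k\ge1/2$ or $\Lambda(\alpha)\ge C_1\delta$, then every protocol is blinded by an oblivious attack that captures each level-$k$ node with probability at most $\alpha_k$.*

*(b) For each $\varepsilon\in(0,1/2)$ there is a constant $C'_\varepsilon$ with the following property. If $\sum_k\alpha_k\le1/2-\varepsilon$ and $\Lambda(\alpha)\le\delta/C'_\varepsilon$, then some protocol has $P_e\le\exp(-\varepsilon^2\delta^2N_K/8)$ against every attack that captures at most $\alpha_kN_k$ nodes at each level $k$.*

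*Proof.* (a) Suppose first that $\sum_k\alpha_k\ge1/2$. Choose level $k$ with probability $\alpha_k/\sum_i\alpha_i$. Replace each of its blocks, independently with probability $1/2$, by a sample from the opposite hypothesis. This blinds the FC within the stated capture probabilities.

For the second condition, let $p^I$ be the vector given by Lemma 2 for the nonempty set $I$, and let
$$\mathcal B=\operatorname{conv}\{p^I\}+\mathbb R_+^K .$$
Every configuration in $\mathcal B$ suffices for blinding, because the attacker can choose $I$ at random.

Suppose $\alpha\notin\mathcal B$. The set $\mathcal B$ is closed, convex and upward closed, so there is a vector $\lambda\ge0$ with
$$\sum_k\lambda_kw_k<\omega:=\min_{p\in\mathcal B}\sum_k\lambda_k\frac{p_k}{\sqrt{n_k}} .$$
Apply Lemma 2 to the $j$ levels with the smallest $\lambda_k$. It shows that the $j$th smallest $\lambda_k$ is at least $\omega\sqrt{\log(1+j)}/(C_1\delta)$. By the rearrangement inequality,
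$$\omega>\sum_k\lambda_kw_k\ge\frac{\omega\,\Lambda(\alpha)}{C_1\delta}.$$
Since $\omega>0$, this gives $\Lambda(\alpha)<C_1\delta$.

(b) Forward all bits to the FC, and rank the levels by decreasing $w_k$. The received vector $y$ agrees with $X$ outside the captured subtrees. By Lemma 3(i) and (3),
$$|F(y)-F(X)|\le2\sum_k\alpha_kN_kt_k\le N_K\big[(1-2\varepsilon)\delta+2C_\varepsilon\Lambda(\alpha)\big].$$
Take $C'_\varepsilon=4C_\varepsilon/\varepsilon$ and apply Lemma 3(iii) with $\theta=\varepsilon/2$. ∎

## V. Stackelberg Game for the Protection of Relays

As in [3], let the designer move first by fixing a capture cost $c_k$ for each level. The attacker then seeks the cheapest blinding attack. Sort the ratios $c_k/\sqrt{n_k}$ as $u_{(1)}\le\dots\le u_{(K)}$.

**Theorem 3.** *For the trees of Theorem 2, with absolute constants,*
$$b^*\asymp\Psi:=\min\Big\{\min_kc_kN_k,\ \ \delta N_K\min_j\frac{u_{(j)}}{\sqrt{\log(1+j)}}\Big\}.$$

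*Proof.* Capturing all of level $k$ blinds the FC at cost $c_kN_k$. Applying Lemma 2 to the $j$ levels with the smallest ratios has expected cost at most
$$\sum_kp_kN_kc_k\le N_Ku_{(j)}\sum_k\frac{p_k}{\sqrt{n_k}}\le\frac{C_1\delta N_Ku_{(j)}}{\sqrt{\log(1+j)}} .$$

Conversely, take $\varepsilon=1/2$ and rank the levels by increasing ratio. By (3), $t_k/c_k\le C\delta N_K/\Psi$ for every $k$. By Lemma 3(i), an attack of expected cost at most $\Psi/(8C)$ moves the mean of $F$ by at most $\delta N_K/4$. By Lemma 3(ii), the two means of $F(y)$ still have opposite signs, so the FC is not blind. ∎

The parallel network with unit costs has blinding cost of order $\delta N_K$. By Theorem 3, a tree of any depth attains this order with
$$c_k=\delta n_k+\sqrt{n_k\log\log(4n_k)} .$$
Both terms have a role. The cost $c_k$ must be at least of order $\delta n_k$ at every level. Also, using $c_k=O(\sqrt{n_k})$ on $J$ levels loses a factor of order at least $\sqrt{\log J}$.

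## VI. Mitigation by Mesh Routing

Relays can also be protected by redundant paths. Let $R\ge2$ be a power of two and $\gamma=R^{-d}$. The *mesh* is a $d$-dimensional cubic grid with nearest-neighbor links, whose side is a multiple of $1/\gamma$. It is tiled by *cells* of side $R$. Each cell contains exactly one gateway, placed arbitrarily and linked to the FC. All nodes have unit cost and quality $\delta$.

### A. Performance Analysis

The aligned cubes with sides $1,2,4,\dots,1/\gamma$ form a hierarchy, and we call them *dyadic*. The next lemma reduces any attack on the mesh to an attack on this hierarchy.

**Lemma 4.** *For every $A$, the set $Z(A)$ is contained in a union of disjoint dyadic cubes whose sides $\ell_i$ satisfy $\sum_i\ell_i^{d-1}\le C_d|A|$.*

*Proof.* Call a dyadic cube *full* if at least half of its nodes lie in $Z=Z(A)$. Every node of $Z$ lies in a maximal full cube. For each maximal full cube, we select a cube that contains it.

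If its side is $\ell=1/\gamma$, select the cube itself. It has $\ell^{d-1}$ cells, and at least half of them meet $Z$. Each such cell contains a path from a node of $Z$ to a gateway, and hence a node of $A$. The cube therefore contains at least $\ell^{d-1}/2$ nodes of $A$.

Otherwise, select its parent, and let $\ell$ be the parent's side. The density $\phi$ of $Z$ in the parent lies in $[2^{-d-1},1/2)$. Join each ordered pair of its nodes by the path that corrects the coordinates in order. Each link lies on at most $\ell^{d+1}/2$ of these paths, and $2\phi(1-\phi)\ell^{2d}$ of the paths have exactly one end in $Z$. Thus at least $4\phi(1-\phi)\ell^{d-1}\ge2^{-d}\ell^{d-1}$ links inside the parent leave $Z$. Each starts in $A$, so the parent contains at least $2^{-d}\ell^{d-1}/(2d)$ nodes of $A$.

Keep the maximal selected cubes. They are disjoint and cover $Z$, and summing the two bounds over them proves the lemma. ∎

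**Theorem 4.** *For the mesh, with constants that depend only on $d$,*
$$\frac{b^*}{N}\asymp\min\Big\{\gamma,\frac\delta{\psi_d}\Big\},\qquad
\psi_d=\begin{cases}\gamma^{-1/2},&d=1,\\ \sqrt{\log\log(1/\gamma)},&d=2,\\ 1,&d\ge3.\end{cases}$$
*Moreover, some protocol has $P_e\le\exp(-\delta^2N/32)$ against every attack that captures at most $N\min\{\gamma,\delta/\psi_d\}/C_d$ nodes.*

*Proof.* We begin with the attacks. Capturing all gateways costs $\gamma N$. For $d\ge3$, the partition into single nodes gives $\Phi\le\delta N$. For $d=1$, each cell has $\kappa\le3$, so the partition into cells gives $\Phi\le3\delta\sqrt\gamma\,N$.

For $d=2$, a dyadic square of side $\ell$ is covered by its border nodes and its gateways. These number at most $4\ell+\max\{1,\gamma\ell^2\}\le5\ell$. Apply Lemma 2 to all $J=1+\log_2(1/\gamma)$ levels. The expected cost is at most
$$\sum_kp_k\frac N{n_k}\,5\sqrt{n_k}\le\frac{5C_1\delta N}{\sqrt{\log(1+J)}}\le\frac{C\delta N}{\psi_2}.$$

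For the defense, reconstruct $y$ as in Proposition 1 and evaluate $F(y)$ on the dyadic hierarchy with $\varepsilon=1/2$. Rank the levels by increasing side if $d\ge2$, and by decreasing side if $d=1$. In every case, a level with side $\ell$ and rank $j$ satisfies
$$\ell^{1-d/2}\sqrt{\log(1+j)}\le C_d\psi_d .$$
By (3), its threshold is at most $C_d(\delta/\gamma+\psi_d)\,\ell^{d-1}$. Now (1), Lemma 4 applied to $A\cup A'$, and Lemma 3(i) give
$$|F(y)-F(X)|\le C_d\,(\delta/\gamma+\psi_d)\,|A| .$$
Under the stated budget, with a large enough constant, this is at most $\delta N/4$. Lemma 3(iii) with $\theta=1/4$ gives the error bound. If the budget holds only in expectation, the two means of $F(y)$ still have opposite signs. This proves the lower bound on $b^*$. ∎

### B. An Illustrative Example

Let $\delta$ be small and $\gamma\asymp\delta$. If the mesh uses only the links of a spanning tree, the FC has at most $\gamma N$ subtrees, each with $\kappa=1$. Theorem 1 and Cauchy–Schwarz then give $b^*\le\delta\sqrt\gamma\,N$. The architectures compare as follows.

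| Architecture | Blinding fraction |
|---|---|
| Parallel network | $\Theta(\delta)$ |
| Mesh restricted to any spanning tree | $O(\delta^{3/2})$ |
| Planar mesh | $\Theta\big(\delta/\sqrt{\log\log(1/\delta)}\big)$ |
| Mesh with $d\ge3$ | $\Theta(\delta)$ |

For the planar mesh, Lemma 4 gives $|S|\le C\min\{\kappa(S)^2,\kappa(S)/\gamma\}$ for every $S$, and hence $\Phi\asymp\delta N$. Thus $\Phi/b^*\asymp\sqrt{\log\log(1/\delta)}$. The polylogarithmic factor in Theorem 1 therefore cannot be replaced by a constant.

## VII. Conclusion

We studied the cost of blinding a multi-hop detection network with informed colluding Byzantines. On every bounded-degree topology, this cost follows a square-root cut law up to a polylogarithmic factor in the sensor quality. For regular trees with sensing leaves and for grids, multi-scale attacks and recursive clipping give matching orders.

Two questions remain. The worst ratio $\Phi/b^*$ at bounded degree lies between the orders $\sqrt{\log\log(1/\delta)}$ and $\log^{7/2}(1/\delta)$, and we have not determined it. Also, our protocol for networks other than trees uses exponential communication and computation, and we do not know whether an efficient one achieves the same resilience.

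## Appendix A: Proof of the Lower Bound in Theorem 1

By Proposition 1, it suffices to show that $\Phi\le C\Delta W\log^{7/2}(2/\delta)$. We turn an optimal coupling into a pseudometric, show that the sensors must be spread out in it, and round it to a partition. The pure relays form one part, which contributes nothing.

**Step 1: the pseudometric.** Give each link $e=\{u,v\}$ the weight $c_e=\min\{c_u,c_v\}$, with $c_o=\infty$. For $S\subseteq\mathcal N$, let $c(\partial S)$ be the total weight of the links leaving $S$. Capturing the cheaper end of each such link shows that $\kappa(S)\le c(\partial S)$. Conversely, $c(\partial Z(A))\le\Delta\,c(A)$.

Take an optimal coupling $(X,Y)$. Let $A$ be a cheapest set covering $\{v:X_v\ne Y_v\}$, and let $Z=Z(A)$. On $\mathcal N\cup\{o\}$, define the pseudometric
$$\rho(u,v)=P(\text{exactly one of }u,v\text{ lies in }Z).$$
Then $\rho(v,o)=P(v\in Z)$, and
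$$\sum_ec_e\rho(e)=E\,c(\partial Z)\le\Delta W.\tag{5}$$
We write $B(v,r)$ for closed balls in $\rho$.

Let $U_\infty$ be the set of sensors with $\rho(v,o)\ge1/2$. For $\tau$ uniform on $(0,1/2)$, the set $\{v:\rho(v,o)>\tau\}$ contains $U_\infty$, and each link $e$ leaves it with probability at most $2\rho(e)$. By (5),
$$\kappa(U_\infty)\le2\Delta W.\tag{6}$$

**Step 2: assigning scales.** Let $r_0$ be the power of two in $(\delta/128,\delta/64]$. Put $r_i=2^ir_0$, and define $M$ by $r_M=1/16$. Set
$$u=\sqrt{2\log(1/r_0)},\qquad\Gamma=100\,uM .$$
Start with $U$ equal to the set of sensors outside $U_\infty$. As long as some $v\in U$ and $0\le i<M$ satisfy
$$\rho(v,o)>8r_i\qquad\text{and}\qquad m\big(U\cap B(v,4r_i)\big)\le\Gamma^2r_i^2,\tag{7}$$
move one such $v$ from $U$ to a set $U_i$.

**Step 3: every sensor receives a scale.** Suppose the process stops with $U\ne\emptyset$. For $0\le i\le M$, let $\mathcal T_i$ be a maximal subset of $U\cup\{o\}$ that contains $o$ and has pairwise distances greater than $8r_i$. Every point of $U\cup\{o\}$ is within $8r_i$ of $\mathcal T_i$, and $\mathcal T_M=\{o\}$.

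For $i<M$, the balls of radius $4r_i$ around the points of $\mathcal T_i\setminus\{o\}$ are disjoint. Each center satisfies the first condition of (7), so it must violate the second. Hence
$$|\mathcal T_i\setminus\{o\}|\le\frac{m(U)}{\Gamma^2r_i^2}.\tag{8}$$

Put $\zeta_v=\delta_v(X_v-Y_v-2\delta_v)$. It has mean zero, and it equals $-2\delta_v^2$ when $v\notin Z$. Since $P(v\in Z)<1/2$ for $v\in U$,
$$\sum_{v\in U}E\big[\zeta_v\mathbf 1_Z(v)\big]=\sum_{v\in U}2\delta_v^2\,P(v\notin Z)\ge m(U).\tag{9}$$

We bound the same sum from above by chaining. Let $\pi_0(v)$ be a nearest point to $v$ in $\mathcal T_0$, and let $\pi_{i+1}(v)$ be a nearest point to $\pi_i(v)$ in $\mathcal T_{i+1}$. Break ties by a fixed order. Since $\pi_M(v)=o\notin Z$,
$$\mathbf 1_Z(v)=\big[\mathbf 1_Z(v)-\mathbf 1_Z(\pi_0v)\big]+\sum_{i=0}^{M-1}\big[\mathbf 1_Z(\pi_iv)-\mathbf 1_Z(\pi_{i+1}v)\big].$$
The first bracket is nonzero with probability at most $8r_0$, and $|\zeta_v|\le4\delta_v$. Its total contribution is at most $32r_0\sum_{v\in U}\delta_v\le m(U)/2$.

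For the $i$th term of the sum, group the sensors by the value of $\pi_i(v)$. The group of $o$ contributes nothing. Within any other group $S$, the bracket is the same for all members. It is nonzero only on an event $\mathcal E$ of probability at most $8r_{i+1}=16r_i$.

The sum $\sum_{v\in S}\zeta_v$ is the difference of $\sum_{S}\delta_v(X_v-\delta_v)$ and $\sum_{S}\delta_v(Y_v+\delta_v)$. Let $\xi$ be either of these. Hoeffding's inequality gives $P(|\xi|>s\sqrt{m(S)})\le2e^{-s^2/2}$. Therefore, however $\mathcal E$ depends on the bits,
$$E\big[|\xi|\mathbf 1_{\mathcal E}\big]\le\sqrt{m(S)}\Big(16ur_i+\int_u^\infty2e^{-s^2/2}ds\Big)\le18ur_i\sqrt{m(S)} .$$
Here we used $u\ge1$ and $e^{-u^2/2}=r_0\le r_i$.

By Cauchy–Schwarz and (8), the sum of $\sqrt{m(S)}$ over these groups is at most $m(U)/(\Gamma r_i)$. Each value of $i$ thus contributes at most $36u\,m(U)/\Gamma$. The sum in (9) is therefore at most $(0.5+0.36)\,m(U)$, a contradiction. So the process ends with $U=\emptyset$.

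**Step 4: rounding.** Fix $i<M$. Consider the points of $U_i$ in any ball of radius $2r_i$, and let $v$ be the first of them to be moved. At that time, all of them lay in $U\cap B(v,4r_i)$. By (7), their total mass $m$ is at most $\Gamma^2r_i^2$. In particular, there are at most $q=\Gamma^2/\delta^2$ of them.

Following [11], order $U_i$ uniformly at random, and independently draw $\tau$ uniformly from $[r_i,2r_i]$. Assign each node of the network to the first point of $U_i$ within distance $\tau$, if there is one. This gives disjoint clusters that cover $U_i$. By (7), none contains $o$.

For a link $e$, list the points of $U_i$ within $2r_i$ of an end of $e$, in order of their distance to the nearer end. There are at most $2q$ of them. The link leaves a cluster only if the first point that reaches an end of $e$ reaches just one end. For the $j$th listed point to do so, $\tau$ must lie in an interval of length at most $\rho(e)$, and the point must precede the $j-1$ points listed before it. This has probability at most $\rho(e)/(jr_i)$.

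Each link leaves at most two clusters. Summing over $j$ and using (5), we find an outcome with
$$\sum_{\text{clusters }Q}c(\partial Q)\le\frac{2(1+\log2q)\,\Delta W}{r_i}.$$
Partition $U_i$ into the sets $S=Q\cap U_i$. Each has $\kappa(S)\le c(\partial Q)$ and $\sqrt{m(S)}\le\Gamma r_i$. Summing over $i$ and adding the part $U_\infty$, we obtain from (6)
$$\Phi\le2\Delta W\big[1+M\Gamma(1+\log2q)\big].$$
Finally, $M$ and $\log 2q$ are $O(\log(2/\delta))$, and $\Gamma=O(\log^{3/2}(2/\delta))$. ∎

## Appendix B: Proof of Lemma 2

By (2), a replacement removes more information when the clipping threshold is high. High thresholds are rarely exceeded, so each level makes little progress, but the progress accumulates over many levels.

**Step 1: choosing levels.** Let $T=\lfloor\sqrt{(\log J)/101}\rfloor$. Lemma 1 with $t=0$ at a single level gives $p_k/\sqrt{n_k}\le\min\{\delta,n_k^{-1/2}\}$. This proves the lemma if $T<2$, or if $\delta\sqrt{n_k}\ge T$ for some $k\in I$. Assume that neither holds. It then suffices to prove the bound $6\delta/T$.

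Let $q=\lceil\log_2(256T^4)\rceil$ and $\eta=e^{-100T^2}$. List the block sizes of the levels in $I$ in increasing order. Keep those in positions $2q,3q,\dots$, up to position $J-q$. Call them $g_1<\dots<g_M$, and put $g_0=1$. Consecutive sizes in the full list at least double, so
$$\frac{g_j}{g_{j-1}}\ge256T^4,\qquad T\delta\sqrt{g_M}\le\frac1{16}.$$
Also $M\ge J/q-3$, $J\ge e^{101T^2}$, and $q(1+\log T)\le e^{T^2}$ for $T\ge2$. Hence $M-1\ge(\log T)/\eta$.

**Step 2: the attack.** Put
$$\sigma_j=\delta(1-\eta)^j,\qquad t_j=T\sigma_j\sqrt{g_j}\le\frac1{16}.$$
For $j=1,\dots,M-1$ in turn, apply Lemma 1 with threshold $t_j$ independently to each block of size $g_j$, starting from the laws left by the earlier stages. At stage $M$, apply it with threshold $0$, which makes the two laws equal. A later replacement overrides earlier ones inside its block. Within this proof, $p_j$ is the replacement probability at stage $j$.

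Let $g_js_j^2$ be the Bhattacharyya distance of a block after stage $j$. Before that stage, the same block has distance $g_js_{j-1}^2$. By (2),
$$g_js_j^2\le g_js_{j-1}^2-p_jt_j\qquad(1\le j<M).\tag{10}$$
Since $\delta\le1/32$, we have $s_0^2=-\frac12\log(1-\delta^2)\le\delta^2$. A single bit has $|L|=\operatorname{artanh}\delta\le t_0$. After stage $j<M$, each block has $|L|\le t_j$.

**Step 3: progress.** We show by induction that $s_j\le\sigma_j$ for $j<M$. If $s_{j-1}\le\sigma_j$, this follows from (10). Otherwise,
$$\sigma_j<s_{j-1}\le\sigma_{j-1}\le2\sigma_j .$$

Consider a block just before stage $j$, under the probability law $\mu/\beta$. Its $L$ is a sum of $n=g_j/g_{j-1}$ independent copies of a symmetric variable $\xi$ with $|\xi|\le t_{j-1}\le1$. For a sub-block, the identity $\sum\mu e^L=1$ reads $\log E\cosh\xi=g_{j-1}s_{j-1}^2$. Since $\cosh x-1\le x^2$ for $|x|\le1$, the variance $v=E\xi^2$ satisfies
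$$v\ge g_{j-1}\sigma_j^2,\qquad \xi^2\le t_{j-1}^2\le4T^2v .$$

A sum $G$ of $h\ge4T^2$ copies therefore has $EG^4\le4T^2hv^2+3h^2v^2\le4(hv)^2$. By the Paley–Zygmund inequality and symmetry,
$$P\big(G\ge\tfrac12\sqrt{hv}\big)\ge\frac12\cdot\frac{(3/4)^2}{4}>\frac1{15}.$$

Divide the $n$ copies into $32T^2$ groups, each of size at least $n/(64T^2)\ge4T^2$. With probability at least $15^{-32T^2}$, every group has a sum this large. In that event,
$$L\ge32T^2\cdot\frac12\sqrt{\frac{nv}{64T^2}}=2T\sqrt{nv}\ge2t_j .$$

For the whole block, $\beta=\exp(-g_js_{j-1}^2)\ge1/2$. Thus, in the notation of Lemma 1,
$$a\ge\sum_{L\ge2t_j}\mu\,\big(e^{L-2t_j}-e^{-L}\big)\ge(1-e^{-2t_j})\,\beta\,15^{-32T^2}\ge\tfrac12t_j15^{-32T^2}.$$
Since $a\le1$, we have $p_j\ge a/2\ge\eta t_j$. Now (10) gives
$$s_j^2\le\sigma_{j-1}^2-\eta T^2\sigma_j^2\le\sigma_j^2\big[(1-\eta)^{-2}-4\eta\big]\le\sigma_j^2,$$
which completes the induction.

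**Step 4: cost.** For $j<M$, inequality (10) and $s_j\le s_{j-1}\le2\sigma_j$ give
$$\frac{p_j}{\sqrt{g_j}}\le\frac{s_{j-1}^2-s_j^2}{T\sigma_j}\le\frac{4(s_{j-1}-s_j)}T .$$
These terms sum to at most $4\delta/T$.

For the last stage, $s_{M-1}\le\delta e^{-\eta(M-1)}\le\delta/T$. Lemma 1 then gives $p_M/\sqrt{g_M}\le\sqrt2\,\delta/T$. The total is at most $6\delta/T$. ∎
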